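# THE INVERSE PROBLEM FOR FRÉCHET NORMAL CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which cones in the dual of a Banach space $X$ are Fréchet normal cones to closed subsets of $X$, and give a description that is valid exactly when $X$ contains no copy of $\ell_1$. For weakly compactly generated $X$, each of the following properties is equivalent to $X$ being Asplund: the Fréchet normal cones are precisely the convex, norm closed, weak* Lindelöf cones; every intersection of Fréchet normal cones is a Fréchet normal cone. Either property forces an arbitrary Banach space to be Asplund, but both fail in some Asplund space that is not weakly compactly generated.

## 1. INTRODUCTION

In [13], Mordukhovich and Shao characterized Asplund spaces by an extremal principle, which supplies closed sets with many nonzero Fréchet normals. They point out along the way that the sets of Fréchet normals and $\varepsilon$-normals can fail to be weak* closed. This raises an inverse problem: *which cones in $X^*$ occur as Fréchet normal cones?*

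For reflexive spaces the answer is immediate. Every weak* closed convex cone is the normal cone to its polar, and no other cones occur; cf. [12, Theorem 1.10]. Later work has dealt with the existence and separable reduction of Fréchet normals [4, 8] and with failures of closedness for limiting constructions [2]. Inverse problems have been studied for the Clarke subdifferential (see [5]), whose values are always weak* closed. We know of no earlier treatment of the question above in nonreflexive spaces.

In this paper we answer it for all spaces that do not contain $\ell_1$, and hence for all Asplund spaces (Theorem 3.1). For weakly compactly generated (WCG) Asplund spaces there is a purely topological answer: a norm closed convex cone is a Fréchet normal cone if and only if it is weak* Lindelöf (Theorem 3.2). Such cones are therefore automatically weak* $K_{\sigma\delta}$.

In contrast, the dual of every non-Asplund space contains a norm closed convex weak* $K_{\sigma\delta}$ cone that is not a Fréchet normal cone. This gives new characterizations of Asplund spaces among WCG spaces (Theorem 3.3). The WCG assumption can be weakened but cannot be dropped (Theorem 3.4). We do not identify the exact class of spaces in which the Lindelöf description holds.

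The proofs use theorems of Haydon, Orihuela, Fabian and Stegall, which are stated in Section 2. The example in Theorem 3.4 borrows from Talagrand [18] the idea of using almost disjoint families of closed discrete sets of irrationals.

## 2. NORMALS AND THE WEAK* TOPOLOGY

Throughout, $X$ is a nonzero real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $\operatorname{cl}$ denotes norm closure. For a subspace $Y\subset X$ and $C\subset X^*$, we write $C|_Y$ for the set of restrictions. A cone is a nonempty set invariant under multiplication by nonnegative scalars.

For a closed set $\Omega\subset X$, a point $\bar x\in\Omega$ and $\varepsilon\ge0$, the set of *Fréchet $\varepsilon$-normals* is

$$(2.1)\qquad \widehat N_\varepsilon(\bar x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{x(\in\Omega)\to\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\}.$$

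A *Fréchet normal cone* is any set of the form $\widehat N(\bar x;\Omega):=\widehat N_0(\bar x;\Omega)$. One always has

$$(2.2)\qquad \widehat N_\varepsilon(\bar x;\Omega)\supset\operatorname{cl}\big(\widehat N(\bar x;\Omega)+\varepsilon B^*\big).$$

If $C$ is a weak* closed convex cone and $\Omega\subset X$ is its polar, then $\widehat N_\varepsilon(0;\Omega)=C+\varepsilon B^*$. This settles the finite-dimensional case of the realization results below.

Let $W_n$ be the closure of the set of directions $(x-\bar x)/\|x-\bar x\|$ with $x\in\Omega$ and $0<\|x-\bar x\|\le1/n$. Put

$$(2.3)\qquad \nu_n(x^*):=\sup\{\langle x^*,w\rangle\mid w\in W_n\cup\{0\}\},\qquad \nu:=\inf_n\nu_n .$$

The functions $\nu_n$ decrease with $n$. They are sublinear and weak* lower semicontinuous (l.s.c.), and $0\le\nu_n\le\|\cdot\|$. Hence $\nu$ is sublinear and 1-Lipschitz. Moreover $\widehat N_\varepsilon(\bar x;\Omega)=\{\nu\le\varepsilon\}$ for all $\varepsilon\ge0$.

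We call a subset of $X^*$ *$\sigma$-generated* if it is the **norm** closed convex hull of a **weak\*** $\sigma$-compact set. A $K_{\sigma\delta}$ set is a countable intersection of $\sigma$-compact sets. Such sets are Lindelöf, and they are preserved by continuous injections. Finally, $\tau$ denotes the topology on $X^*$ of uniform convergence on bounded countable subsets of $X$. It lies between the weak* and norm topologies.

**2.1. Proposition.** *In any Banach space, $\widehat N_\varepsilon(\bar x;\Omega)$ is $\sigma$-generated for every $\varepsilon>0$. The cone $\widehat N(\bar x;\Omega)$ is convex, $\tau$-closed and weak\* $K_{\sigma\delta}$.*

*Proof.* The sets $K_{n,\varepsilon}:=\{\nu_n\le\varepsilon\}\cap nB^*$ are weak* compact, and
$$\{\nu<\varepsilon\}\subset\bigcup_nK_{n,\varepsilon}\subset\{\nu\le\varepsilon\}.$$
Taking closures gives the first assertion. Intersecting over $\varepsilon=1/k$ shows that the convex cone $\{\nu=0\}$ is $K_{\sigma\delta}$.

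If $\nu(x^*)>r>0$, choose $w_n\in W_n$ with $\langle x^*,w_n\rangle>r$. Then $\nu(z^*)\ge r/2$ whenever $\sup_n|\langle z^*-x^*,w_n\rangle|<r/2$. Thus the cone is $\tau$-closed. $\square$

We say that $X^*$ is *spanned by a weak\* null family* if there is a family $(z_\gamma^*)_{\gamma\in\Gamma}$ in $B^*$, with norm dense linear span, such that $(\langle z^*_\gamma,x\rangle)_\gamma\in c_0(\Gamma)$ for every $x\in X$. Only countably many $z_\gamma^*$ are then nonzero on a given separable subspace $Y$. Hence $Y^*$ is separable, and $X$ is Asplund.

We shall use the following known results. Here $\Delta:=\{0,1\}^{\mathbf N}$, and $[s]$ is the cylinder determined by a finite binary word $s$.

**2.2. Proposition.**

*(a) (Haydon [10].) If $X$ contains no copy of $\ell_1$, then the norm closed convex hull of a weak\* compact subset of $X^*$ is weak\* compact.*

*(b) (Orihuela [14]; see also [3].) If $X$ is Asplund, then $(X^*,\tau)$ is Lindelöf.*

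*(c) If $X$ is a WCG Asplund space, or if $X^*$ is WCG, then $X^*$ is spanned by a weak\* null family.*

*(d) (Stegall [16].) If $X$ is not Asplund, there are a closed separable subspace $Y$, an operator $T\colon Y\to C(\Delta)$ with $\|T\|\le1$, and vectors $y_s\in Y$ with $\|y_s\|\le2$, such that*
$$\sum_s\|Ty_s-\mathbf 1_{[s]}\|<1/2 .$$

In the first case of (c), take the normalized functionals of a shrinking Markushevich basis, which exists by Fabian's theorem ([7]; see [9, Theorem 6.3]). In the second case, $X^*$ even has a linearly dense weakly null family, by Amir and Lindenstrauss [1].

## 3. CHARACTERIZATIONS OF NORMAL CONES

The first theorem solves the inverse problem, for normals and for $\varepsilon$-normals, in all spaces without $\ell_1$.

**3.1. Theorem.** *For a Banach space $X$ the following are equivalent:*

*(i) $X$ contains no copy of $\ell_1$.*

*(ii) The Fréchet normal cones in $X^*$ are exactly the cones that are countable intersections of $\sigma$-generated sets.*

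*(iii) The norm closed convex cone generated by any weak\* compact set is a Fréchet normal cone.*

*If these conditions hold, $\dim X=\infty$ and $\varepsilon>0$, then the sets of Fréchet $\varepsilon$-normals are exactly the $\sigma$-generated sets containing $\varepsilon B^*$.*

For the spaces in Proposition 2.2(c), each of the necessary conditions found in Proposition 2.1 is already sufficient. Equality in (2.2) can be attained as well.

**3.2. Theorem.** *Let $X^*$ be spanned by a weak\* null family, and let $C\subset X^*$ be a norm closed convex cone. Then the following are equivalent:*

*(a) $C$ is a Fréchet normal cone.*

*(b) $C$ is weak\* $K_{\sigma\delta}$.*

*(c) $C$ is weak\* Lindelöf.*

*(d) $C$ is $\tau$-closed.*

*(e) There is a closed set $\Omega\ni0$ with $\widehat N_\varepsilon(0;\Omega)=\operatorname{cl}(C+\varepsilon B^*)$ for all $\varepsilon\ge0$.*

Our main result shows that such descriptions require the Asplund property.

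**3.3. Theorem.** *For a WCG Banach space $X$ the following are equivalent:*

*(i) $X$ is Asplund.*

*(ii) The Fréchet normal cones are exactly the convex, norm closed, weak\* Lindelöf cones.*

*(iii) Every convex, norm closed, weak\* $K_{\sigma\delta}$ cone is a Fréchet normal cone.*

*(iv) The intersection of any family of Fréchet normal cones is a Fréchet normal cone.*

*Each of (ii)–(iv) implies (i) for an arbitrary Banach space.*

**3.4. Theorem.** *There is an Asplund space in which statements (ii), (iii) and (iv) of Theorem 3.3 all fail.*

The four theorems are proved in Section 4. We first draw two consequences.

**3.5. Corollary.** *(a) If $X^*$ is WCG, then every norm closed convex cone in $X^*$ is a Fréchet normal cone. For separable $X$, this conclusion holds if and only if $X$ is Asplund.*

*(b) For WCG $X$, the conclusion holds if and only if $X$ is Asplund and every element of $X^{**}$ is the weak\* limit of a sequence in $X$.*

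*Proof.* (a) WCG spaces are weakly Lindelöf [17], so norm closed convex subsets of $X^*$ are weak* Lindelöf. Apply Theorem 3.2. The converse for separable $X$ follows from Theorem 3.3.

(b) A weak* limit of a sequence in $X$ is $\tau$-continuous on $X^*$. Under the stated conditions all norm closed convex sets are therefore $\tau$-closed, and Theorem 3.2 applies.

Conversely, suppose that all norm closed convex cones occur. Then $X$ is Asplund by Theorem 3.3. Given $0\ne\xi\in X^{**}$, represent $\{\xi\le0\}$ as a Fréchet normal cone and take $x^*$ outside it. Choose $w_n\in W_n$ with $\inf_n\langle x^*,w_n\rangle>0$. By Rosenthal's theorem [15], a subsequence converges weak* to some $\eta\in X^{**}$. Since $\eta\neq0$ and $\eta\le0$ on $\{\xi\le0\}$, it is a positive multiple of $\xi$. $\square$

For instance, let $X=c_0(\Gamma)$. The half-space $\{x^*\in\ell_1(\Gamma)\mid\sum_\gamma x^*_\gamma\le0\}$ is a Fréchet normal cone exactly when $\Gamma$ is countable.

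Recall that the Fréchet subdifferential $\widehat\partial f(\bar x)$ consists of those $x^*$ for which $(x^*,-1)$ is a Fréchet normal to $\operatorname{epi}f$ at $(\bar x,f(\bar x))$. Equivalently, $f(\bar x+x)\ge f(\bar x)+\langle x^*,x\rangle-o(\|x\|)$.

**3.6. Corollary.** *Let $X^*$ be spanned by a weak\* null family. A nonempty bounded set $C\subset X^*$ equals $\widehat\partial f(0)$ for some Lipschitz function $f$ on $X$ if and only if $C$ is convex, norm closed and weak\* Lindelöf.*

*Proof.* Necessity follows from Proposition 2.1.

Conversely, the cone $\{t(x^*,-1)\mid t\ge0,\ x^*\in C\}$ is convex and norm closed. It is weak* Lindelöf, being a continuous image of $[0,\infty)\times C$. By Theorem 3.2 it equals $\widehat N(0;\Omega)$ for a closed set $\Omega\subset X\times\mathbf R$.

Let $C\subset RB^*$ and $L:=R+2$. Since $C\neq\emptyset$, after intersecting $\Omega$ with a small ball we have $\mu\ge-(R+1)\|w\|$ for all $(w,\mu)\in\Omega$. Then
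$$f(x):=\inf\{\mu+L\|x-w\|\mid(w,\mu)\in\Omega\}$$
is finite and $L$-Lipschitz, $f(0)=0$, and $\Omega\subset\operatorname{epi}f$. Hence $\widehat\partial f(0)\subset C$.

Only pairs with $\mu+L\|x-w\|\le L\|x\|$ matter in the infimum. They satisfy $\|w\|\le2L\|x\|$ and $|\mu|\le2L^2\|x\|$. For $x^*\in C$ and such pairs,
$$\mu+L\|x-w\|\ge\langle x^*,w\rangle-o(\|x\|)+\langle x^*,x-w\rangle .$$
Thus $x^*\in\widehat\partial f(0)$. $\square$

The answers do not change if one asks for the normal cones at an extremal point in the sense of [13]. Take two Fréchet normal cones, with direction sets $W_{1,n}$ and $W_{2,n}$. They are the normal cones at $0$ to
$$\Omega_i:=\{0\}\cup\bigcup_n4^{-2n-i}W_{i,n},\qquad i=1,2.$$
Every nonzero distance between a point of $\Omega_1$ and a point of $\Omega_2$ lies in some interval $[\frac34 4^{-j},\frac54 4^{-j}]$. Translating $\Omega_1$ by any vector of norm $\frac124^{-j}$ therefore makes the sets disjoint. So every pair of Fréchet normal cones occurs at an extremal point.

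## 4. PROOFS OF THE THEOREMS

We need three lemmas. The first constructs sets with prescribed normals.

**4.1. Lemma.** *Let $X$ be infinite-dimensional and contain no copy of $\ell_1$. Let $U_1,U_2,\dots$ be $\sigma$-generated sets containing $B^*$, with Minkowski functionals $p_k$, and put $p:=\sum_{k\ge1}2^{-k}p_k$. Then there is a closed set $\Omega\ni0$ with $\widehat N_\varepsilon(0;\Omega)=\{p\le\varepsilon\}$ for all $\varepsilon\ge0$.*

*Proof.* By Proposition 2.2(a), $U_k=\operatorname{cl}\bigcup_nK_{k,n}$, where the sets $K_{k,n}\supset B^*$ are convex, weak* compact and increasing in $n$. Their Minkowski functionals $p_{k,n}$ are weak* l.s.c. They decrease to $p_k$, because a convex neighborhood of $0$ and its closure have the same Minkowski functional.

The functions $q_n:=\sum_k2^{-k}p_{k,n}$ are thus sublinear and weak* l.s.c., satisfy $0\le q_n\le\|\cdot\|$, and decrease to $p$. Each $q_n$ is the support function of a closed convex set $D_n\subset B$.

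By Rosenthal's theorem, $X$ contains a weakly null sequence of unit vectors $u_n$. Consider the closed sets
$$S_n:=\{x+tu_n\mid x\in D_n,\ 0\le t\le2,\ \|x+tu_n\|=1\}.$$
For every $x\in D_n$ a suitable $t$ exists, by the intermediate value theorem. Consequently
$$\Big|\sup_{w\in S_n}\langle x^*,w\rangle-q_n(x^*)\Big|\le2|\langle x^*,u_n\rangle|\to0\qquad\text{for all }x^*\in X^*.$$
The set $\Omega:=\{0\}\cup\bigcup_n2^{-n}S_n$ is closed, and for it the upper limit in (2.1) at $\bar x=0$ equals $p(x^*)$. $\square$

The next lemma passes from the Lindelöf property to $\sigma$-compactness. It uses an observation valid in any Banach space. If $C\ne\emptyset$ is weak* Lindelöf, then for each $x^*\in X^*$ there is a closed separable subspace $Y$ such that

$$(4.1)\qquad \operatorname{dist}(x^*|_Y,C|_Y)=\operatorname{dist}(x^*,C).$$

Indeed, for each rational $r<\operatorname{dist}(x^*,C)$, the weak* open sets $\{z^*\mid\langle x^*-z^*,x\rangle>r\}$, $x\in B$, cover $C$. Pass to countable subcovers, and let $Y$ be the closed span of the vectors used.

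**4.2. Lemma.** *Let $X^*$ be spanned by a weak\* null family, and let $C\subset X^*$ be nonempty, convex and weak\* Lindelöf. Then $U:=\{x^*\mid\operatorname{dist}(x^*,C)\le1\}$ is $\sigma$-generated.*

*Proof.* The closed convex set $U$ is the closure of its interior. Hence the rational linear combinations of the $z^*_\gamma$ that lie in $U$ are norm dense in $U$. It suffices to show that they form a weak* $\sigma$-compact set.

Let $\Gamma_\infty=\Gamma\cup\{\infty\}$ be the one-point compactification of the discrete space $\Gamma$, and put $z^*_\infty:=0$. Fix rational numbers $a_1,\dots,a_m$. The mapping
$$\pi\colon\Gamma_\infty^m\to X^*,\qquad\pi(g):=a_1z^*_{g_1}+\dots+a_mz^*_{g_m},$$
is weak* continuous. There are countably many such mappings, so we need only show that $A:=\pi^{-1}(U)$ is $\sigma$-compact.

For each $g\notin A$, use (4.1) to choose a separable subspace $Y_g$ with $\operatorname{dist}(\pi(g)|_{Y_g},C|_{Y_g})>1$. Then

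$$(4.2)\qquad \pi(h)|_{Y_g}\ne\pi(g)|_{Y_g}\quad\text{for all }h\in A.$$

The set $\Gamma_g:=\{\gamma\in\Gamma\mid z^*_\gamma|_{Y_g}\ne0\}$ is countable. Write it as an increasing union of finite sets $\Gamma_{g,n}$. Then
$$O_{g,n}:=\{h\in\Gamma_\infty^m\mid h_i=g_i\text{ if }g_i\ne\infty,\ \ h_i\notin\Gamma_{g,n}\text{ if }g_i=\infty\}$$
is an open neighborhood of $g$. Hence $F_n:=\Gamma_\infty^m\setminus\bigcup_{g\notin A}O_{g,n}$ is a compact subset of $A$.

Now let $h\in A$. It can belong to $O_{g,n}$ only if $g$ is obtained from $h$ by replacing some coordinates with $\infty$, and there are at most $2^m$ such $g$. For each of them outside $A$, relation (4.2) gives an index $i$ with $g_i=\infty$ and $h_i\in\Gamma_g$. So $h\notin O_{g,n}$ for large $n$. It follows that $h\in F_n$ for some $n$, and $A=\bigcup_nF_n$. $\square$

The third lemma gives an obstruction. Projections of $K_{\sigma\delta}$ sets can be very complicated, whereas projections of normal cones along norm compact fibers cannot.

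**4.3. Lemma.** *Let $Y$ be a closed subspace of a Banach space $X$, and let $C\supset Y^\perp$ be a Fréchet normal cone. Let $P$ be a compact metric space, and let $\zeta$ be a weak\* continuous mapping of $P\times[0,1]$ into the unit ball of $Y^*$ that is norm continuous in the second variable. Then*
$$E:=\{\omega\in P\mid\zeta(\omega,t)\in C|_Y\text{ for some }t\in[0,1]\}$$
*is an $F_{\sigma\delta}$ set.*

*Proof.* Write $C=\{\nu=0\}$ as in (2.3). Since $\nu$ is sublinear and vanishes on $Y^\perp$, we have $\nu(x^*)=\tilde\nu(x^*|_Y)$ for a function $\tilde\nu$ on $Y^*$. By the Hahn–Banach theorem $\tilde\nu$ is 1-Lipschitz, and its zero set is $C|_Y$.

Let $E_{k,n}$ be the projection onto $P$ of the compact set
$$\{(\omega,t,x^*)\in P\times[0,1]\times B^*\mid x^*|_Y=\zeta(\omega,t),\ \nu_n(x^*)\le1/k\},$$
where $B^*$ carries the weak* topology. Taking norm preserving extensions, we see that $E\subset\bigcap_k\bigcup_nE_{k,n}$.

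Conversely, if $\omega$ belongs to the right-hand side, then $\inf_t\tilde\nu(\zeta(\omega,t))=0$. This infimum is attained, by norm continuity in $t$. Hence $\omega\in E$. $\square$

*Proof of Theorem* 3.1. (i)$\Rightarrow$(ii). Every Fréchet normal cone has the stated form, by Proposition 2.1.

Conversely, let the cone $C$ be the intersection of $\sigma$-generated sets $V_k$. We may assume that $\dim X=\infty$. The sets $U_k:=\operatorname{cl}(V_k+B^*)$ are $\sigma$-generated and contain $B^*$, so Lemma 4.1 applies. Clearly $p=0$ on $C$. If $p(x^*)=0$, then $tx^*\in U_k$ for all $k$ and all $t\ge1$. Since $V_k$ is convex and contains $0$, this gives $\operatorname{dist}(x^*,V_k)\le1/t$. Hence $x^*\in C$, and $C=\{p=0\}$ is a Fréchet normal cone.

The last assertion of the theorem follows from Proposition 2.1, inclusion (2.2), and Lemma 4.1 with all $U_k$ equal to the given set divided by $\varepsilon$.

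(ii)$\Rightarrow$(iii). The closed convex cone generated by a weak* compact set $K$ is the closed convex hull of $\{0\}\cup\bigcup_nnK$, so it is $\sigma$-generated.

(iii)$\Rightarrow$(i). Suppose that $Y\subset X$ is isomorphic to $\ell_1$, and let $Q\colon Y\to C[0,1]$ be a surjective operator. Then $Q^*$ is an isomorphic embedding. The set
$$K:=\{x^*\in\|Q\|B^*\mid x^*|_Y=Q^*\delta_t\text{ for some }t\in[0,1]\}$$
is weak* compact, and $x^*\mapsto t$ maps it continuously onto $[0,1]$. Lebesgue measure is therefore the image of a Radon probability measure $\lambda$ on $K$.

Let $b^*$ be the barycenter of $\lambda$, and let $C$ be the norm closed convex cone generated by $K$. Every element of $C|_Y$ is the image under $Q^*$ of a purely atomic measure, while $b^*|_Y$ is the image of Lebesgue measure. Thus $b^*\notin C$. But if $C=\{\nu=0\}$ as in (2.3), then dominated convergence gives
$$\nu_n(b^*)\le\int_K\nu_n\,d\lambda\to0,$$
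so that $b^*\in C$. Hence $C$ is not a Fréchet normal cone. $\square$

*Proof of Theorem* 3.2. The space $X$ is Asplund, so it contains no copy of $\ell_1$. Proposition 2.1 gives (a)$\Rightarrow$(b) and (a)$\Rightarrow$(d). Both (b) and (d) imply (c), the latter by Proposition 2.2(b). The implication (e)$\Rightarrow$(a) is trivial.

For (c)$\Rightarrow$(e) we may assume that $\dim X=\infty$. The set $U$ in Lemma 4.2 is $\sigma$-generated and contains $B^*$. Since $C$ is a cone, the Minkowski functional of $U$ is $\operatorname{dist}(\cdot,C)$. Apply Lemma 4.1 with $U_k=U$ for all $k$. $\square$

*Proof of Theorem* 3.3. For WCG $X$, statement (i) implies (ii) by Proposition 2.2(c) and Theorem 3.2. It also implies (iv), since condition (d) is stable under intersections. In any space, (ii) implies (iii).

It remains to show that (iii) and (iv) fail in every non-Asplund space $X$. Take $Y$, $T$ and $y_s$ from Proposition 2.2(d). For each word $s$, the sum of the functions $Ty_{s'}$ over the extensions $s'$ of $s$ of length $n$ converges to $\mathbf 1_{[s]}$ as $n\to\infty$. So $T$ has dense range, and $T^*$ is injective. For a signed measure $\mu$ on $\Delta$ and $\theta\in\Delta$,

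$$(4.3)\qquad \mu\{\theta\}=\lim_n\langle T^*\mu,y_{\theta|n}\rangle,\qquad\text{whence}\quad|\mu\{\theta\}|\le2\|T^*\mu\|.$$

Also $Ty_\emptyset\ge1/2$, so that

$$(4.4)\qquad \mu(\Delta)\le4\|T^*\mu\|\quad\text{for }\mu\ge0.$$

Split off the first coordinate and write $\Delta=\{0,1\}\times P$, where $P$ is a Cantor set. Fix a Borel set $E\subset P$ that is not $F_{\sigma\delta}$ [11, Theorem 22.4].

*Failure of (iv).* For $\omega\in P$, let $\Omega_\omega:=\{0\}\cup\{2^{-n}y_{(0,\omega)|n}\mid n\ge1\}$. Since $1/2\le\|y_s\|\le2$,
$$\widehat N(0;\Omega_\omega)=\{x^*\mid\limsup_n\langle x^*,y_{(0,\omega)|n}\rangle\le0\}.$$
The intersection $C$ of these cones over all $\omega\notin E$ contains $Y^\perp$. By (4.3), $T^*\delta_{(0,\omega)}\in C|_Y$ exactly when $\omega\in E$. Lemma 4.3, with $\zeta(\omega,t):=T^*\delta_{(0,\omega)}$, shows that $C$ is not a Fréchet normal cone.

*Failure of (iii).* Every Borel set is a one-to-one continuous image of a closed subset of the irrationals of $[0,1]$ [11, Theorem 13.7]. Passing to the graph, we obtain a $G_\delta$ set $G\subset P\times[0,1]$ that projects one-to-one onto $E$.

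Let $M_+$ be the cone of finite positive measures on $\Delta$. In the weak* topology it is metrizable and $\sigma$-compact. For $\mu\in M_+$ and $\omega\in P$, put
$$a_\mu(\omega):=\mu(\{0,1\}\times\{\omega\}),\qquad b_\mu(\omega):=\mu\{(1,\omega)\}.$$
Define
$$\mathcal M:=\{\mu\in M_+\mid(\omega,\,b_\mu(\omega)/a_\mu(\omega))\in G\text{ whenever }a_\mu(\omega)>0\},$$
$$C:=\{x^*\in X^*\mid x^*|_Y\in T^*\mathcal M\}.$$

For each $\omega$, the admissible pairs $(a_\mu(\omega),b_\mu(\omega))$ form either a closed ray or $\{0\}$. Hence $\mathcal M$ and $C$ are convex cones.

Suppose that $\mu_j\in\mathcal M$ and $T^*\mu_j\to y^*$ in norm. By (4.4), the sequence $(\mu_j)$ has a weak* cluster point $\mu\in M_+$, and $T^*\mu=y^*$. By (4.3), $\mu_j\{\theta\}\to\mu\{\theta\}$ for every $\theta$, so $\mu\in\mathcal M$. Thus $C$ is norm closed.

Next we show that $C$ is weak* $K_{\sigma\delta}$. The functions $a_\mu(\omega)$ and $b_\mu(\omega)$ are the decreasing limits of
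$$\mu(\{0,1\}\times[\omega|n])\quad\text{and}\quad\mu(\{1\}\times[\omega|n]),$$
which are jointly continuous in $(\mu,\omega)$. For a rational $r>0$ and a cylinder $V\subset P$, let
$$H_{r,V}:=\{\mu\in M_+\mid\mu(\{0,1\}\times V)<2r,\ \ a_\mu(\omega)\ge r\text{ for some }\omega\in V\}.$$
The set $\{(\mu,\omega)\mid a_\mu(\omega)\ge r\}$ is closed, and $V$ is compact. Therefore $H_{r,V}$ is the intersection of an open set and a closed set.

On $H_{r,V}$ the point $\omega=\omega(\mu)\in V$ is unique. It depends continuously on $\mu$, because its graph is closed and $V$ is compact. Hence
$$\mu\mapsto\big(\omega(\mu),\ b_\mu(\omega(\mu))/a_\mu(\omega(\mu))\big)$$
is a pointwise limit of continuous mappings from $H_{r,V}$ into $P\times[0,1]$. The preimage of the $F_\sigma$ set $(P\times[0,1])\setminus G$ is consequently a countable union of $G_\delta$ subsets of $M_+$.

The union of these preimages over all $r$ and $V$ is $M_+\setminus\mathcal M$. Indeed, if $a_\mu(\omega)>0$, we can choose $r\le a_\mu(\omega)<2r$ and then $V\ni\omega$ so small that $\mu\in H_{r,V}$. Thus $\mathcal M$ is $F_{\sigma\delta}$ in $M_+$, and hence $K_{\sigma\delta}$. So is $T^*\mathcal M$, because $T^*$ is injective. Weak* closed subsets of $X^*$ are $\sigma$-compact, so $C$ is $K_{\sigma\delta}$ as well.

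Finally, $C\supset Y^\perp$, and
$$\zeta(\omega,t):=T^*\big((1-t)\delta_{(0,\omega)}+t\delta_{(1,\omega)}\big)$$
belongs to $C|_Y$ exactly when $(\omega,t)\in G$. If $C$ were a Fréchet normal cone, Lemma 4.3 would make $E$ an $F_{\sigma\delta}$ set, contrary to its choice. $\square$

*Proof of Theorem* 3.4. We first build an almost disjoint family. Let $I$ be the set of irrationals in $(0,1)$, let $D:=I\times\mathbf N$, and write $t(d)$ for the first coordinate of $d\in D$. Put $J_j:=(\frac1{j+1},\frac1j)$.

A *scheme* is a sequence $(S_m,q_m)_{m\ge1}$ in which $q_m$ is rational and $S_m$ is a countable subset of $I\cap(0,1/m)$ meeting $q_m+J_j$ for all large $j$. Then $0\le q_m\le1/m$. There are continuum many schemes. We can therefore assign to each scheme $\alpha$ an infinite set $N_\alpha\subset\mathbf N$ so that $N_\alpha\cap N_\beta$ is finite for $\alpha\ne\beta$.

For $\alpha=(S_m,q_m)_m$, form $R_{\alpha,m}$ by choosing one point of $S_m\cap(q_m+J_j)$ for each $j\in N_\alpha$ for which this is possible. Thus $R_{\alpha,m}$ is an infinite sequence converging to $q_m$. Put
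$$A_\alpha:=\bigcup_{m\in N_\alpha}R_{\alpha,m}\times\{m\}\subset D.$$

If $\alpha\ne\beta$, then $A_\alpha\cap A_\beta$ is finite. Only finitely many $m$ contribute to it. For each of them, either $R_{\alpha,m}$ and $R_{\beta,m}$ have different limits, or their common points correspond to indices $j\in N_\alpha\cap N_\beta$. Note also that every cluster point of the family $(t(d))_{d\in A_\alpha}$ is either $0$ or some $q_m$, and so is rational.

Let $L$ be the union of $D$ and the set of schemes. Points of $D$ are isolated, and the basic neighborhoods of $\alpha$ are $\{\alpha\}\cup(A_\alpha\setminus F)$ with $F$ finite. Then $L$ is Hausdorff, locally compact and scattered. Hence
$$X:=C_0(L\times\{0,1,2,\dots\})$$
is an Asplund space [6, Chapter VI]. For $(l,t)\in L\times[0,1]$, define $z(l,t)\in X^*$ by
$$\langle z(l,t),x\rangle:=\sum_{i\ge0}2^{-i-1}t^ix(l,i).$$
The mapping $z$ is weak* continuous, and $\|z(l,t)-z(l,t')\|\le|t-t'|$. Set
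$$C:=\Big\{\sum_{d\in D}\lambda_d\,z(d,t(d))\ \Big|\ \lambda\in\ell_1(D),\ \lambda\ge0\Big\}.$$
The measures $z(d,t(d))$ have disjoint supports and norms in $[1/2,1]$. So $C$ is a norm closed convex cone.

We claim that $C$ is weak* $K_{\sigma\delta}$. Let $\Lambda$ be the closure in $L\times[0,1]$ of the graph $\{(d,t(d))\mid d\in D\}$. The points added to the graph are exactly the points of $\Lambda$ with rational second coordinate. The operator
$$S\colon X\to C_0(\Lambda),\qquad (Sx)(l,t):=\langle z(l,t),x\rangle,$$
has dense range, since the range contains all functions $f(l)t^i$ with $f\in C_0(L)$. Thus $S^*$ is injective. The cone $C$ is the image under $S^*$ of the set of finite positive Radon measures concentrated on the graph. That set equals
$$\bigcap_{q\in\mathbf Q}\ \bigcap_{k\ge1}\ \bigcup_{n\ge1}\big\{\mu\ge0\ \big|\ \|\mu\|\le n,\ \ \mu\{(l,t)\in\Lambda\mid|t-q|<1/n\}\le1/k\big\}.$$
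The inner sets are weak* compact, because the measure of an open set is weak* l.s.c. on positive measures. The claim follows.

Suppose now that $C=\{\nu=0\}$ as in (2.3), and fix $m$. The sets
$$\{t\in I\cap(0,1/m)\mid\nu_n(z((t,m),t))\le1/m\},\qquad n\in\mathbf N,$$
cover $I\cap(0,1/m)$. By the Baire theorem one of them, with $n=n_m$, is dense in some open interval. Let $S_m$ be a countable dense subset of it, and let $q_m$ be a rational point of that interval. This defines a scheme $\alpha$.

For $m\in N_\alpha$, the functionals $z((t,m),t)$, $t\in R_{\alpha,m}$, converge weak* to $z(\alpha,q_m)$. Therefore
$$\nu(z(\alpha,q_m))\le\nu_{n_m}(z(\alpha,q_m))\le1/m,$$
and so $\nu(z(\alpha,0))\le2/m$. Since $N_\alpha$ is infinite, $z(\alpha,0)\in C$. This is impossible, because $z(\alpha,0)$ is a nonzero point mass outside $D\times\{0,1,2,\dots\}$. Hence $C$ is not a Fréchet normal cone, and (ii) and (iii) fail.

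To see that (iv) fails, take any $x^*\notin C$. By (4.1), there is a closed separable subspace $Y$ with $x^*|_Y\notin\operatorname{cl}(C|_Y)$. Since $Y^*$ is separable, Corollary 3.5(a) gives a closed set $\Omega\subset Y$ whose normal cone at $0$, computed in $Y$, is $\operatorname{cl}(C|_Y)$. Its normal cone in $X$ is $\{z^*\mid z^*|_Y\in\operatorname{cl}(C|_Y)\}$, which contains $C$ but not $x^*$. Thus $C$ is an intersection of Fréchet normal cones. $\square$
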